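# The size of linear descriptions of the permutahedron of a poset

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Schulz's minimal linear description, the permutahedron of a series-parallel poset on $n$ elements has at most $2^{n+1}$ facets, and integer coefficients of absolute value at most $n$ suffice. We determine both quantities in the worst case over all posets, up to factors $(\log n)^{O(n)}$. The largest number of facets is $n^{(2-o(1))n}$, and the largest coefficient needed is $n^{(3/2-o(1))n}$. Both rates occur at height three, and the first also for posets that become series-parallel when $2\log_2 n$ elements are deleted. For width at most $\omega$, where $8\log_2 n\le\omega\le n$, the largest number of facets is $(n\omega)^{(1-o(1))n}$. Finally, adding a single relation to a series-parallel poset can produce $n^{(1-o(1))n}$ facets and exponential coefficients.

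## 1. Linear descriptions of the permutahedron

Our notation is essentially that of Schulz [10]. A linear extension of an $n$-element poset $P$ is an order-preserving bijection $\pi:P\to\{1,\dots,n\}$. We regard it both as a list of the elements and as a point of $\mathbb R^P$. There are $e(P)$ such points, and their convex hull is $Perm(P)$. For $c\in\mathbb R^P$ and nonempty $B\subseteq P$, put $c(B)=\sum_{v\in B}c_v$ and call $\bar c(B)=c(B)/|B|$ the *mean* of $B$. Logarithms have base 2, and all implied constants are absolute.

The factors in the series decomposition of $P$ will be called its *components*. Incomparable elements lie in the same component. By [10, Theorem 1.1], $cx$ is constant on $Perm(P)$ exactly when $c$ is constant on each component. Hence, on any one component, the normal vector of a facet is unique up to a positive factor and an additive constant.

Let $\Phi(P)$ be the number of facets of $Perm(P)$. Let $\Gamma(P)$ be the least nonnegative integer such that every facet is induced by an inequality $cx\ge\gamma$ with $c\in\mathbb Z^P$ and $\|c\|_\infty\le\Gamma(P)$. For series-parallel $P$, the description of von Arnim, Faigle and Schrader [2], in the minimal form of [10, Theorem 3.2], gives
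$$\Phi(P)\le 2^{n+1},\qquad \Gamma(P)\le n .$$
Von Arnim, Schrader and Wang [3] extended the description to $N$-sparse posets. Classes of facets for general posets and the associated scheduling polyhedra appear in [4, 9]. We ask what becomes of the two bounds when $P$ is arbitrary.

Upper bounds follow from standard arguments. The volume method below is familiar from 0/1-polytopes, where it goes back to Bárány (cf. [7, 13]).

**Theorem 1.1.** *If $P$ has $n$ elements and width at most $\omega$, then*
$$\Phi(P)\le n^n e(P)\le (n\omega)^n\qquad\text{and}\qquad \Gamma(P)\le n^{3n/2}.$$

**Proof.** We may assume that $d=\dim Perm(P)\ge1$. Deleting one coordinate from each component maps $Perm(P)$ bijectively onto a full-dimensional lattice polytope $Q\subseteq[0,n]^d$. Its points preserve the order on the $d$ remaining elements. Thus $Q$ lies in a union of at most $e(P)$ simplices of volume $n^d/d!$, one for each linear extension of that suborder (cf. [12]).

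A triangulation of $Q$ without new vertices therefore has at most $n^de(P)$ full-dimensional simplices. Each facet of $Q$ contains a facet of one of them, so $\Phi(P)\le(d+1)n^de(P)\le n^ne(P)$. A partition of $P$ into at most $\omega$ chains gives $e(P)\le\omega^n$.

Each facet of $Q$ has a normal consisting of the signed maximal minors of a $(d-1)\times d$ integer matrix with entries in $[-n,n]$. Hadamard's inequality bounds these by $n^{3n/2}$. □

We shall show that the bounds $n^{2n}$ and $n^{3n/2}$ are attained up to factors $(\log n)^{O(n)}$ (Theorems 3.2 and 4.2). So is $(n\omega)^n$ when $8\log n\le\omega\le n$ (Theorem 3.3). We know of no earlier superexponential lower bound for $\Phi$ or $\Gamma$.

Note that these values exceed what any 0/1-polytope of dimension $n$ can achieve. Such a polytope has $O((n-2)!)$ facets [7] and needs coefficients of size at most $n^{n/2}$. For 0/1-polytopes, superexponential facet numbers are due to Bárány and Pór [5] and almost factorial ones to Castillo and Ferroni [6]. Coefficients $n^{(1/2-o(1))n}$ come from the work of Alon and Vũ [1] (cf. [13]), which we use in Section 4.

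## 2. Faces that select an ideal

Given weights $w\in\mathbb R^P$, a linear extension is *$w$-minimal* if it minimizes $w\pi$. Two disjoint nonempty sets $B,B'$ are *$w$-exchangeable* if they form adjacent segments of a $w$-minimal linear extension, and interchanging the two segments gives another $w$-minimal linear extension.

**Lemma 2.1.** *Let $y,z$ lie in the same component of $P$, and let $w_y<w_z$. There is a facet such that every inequality $cx\ge\gamma$ inducing it satisfies $c_y<c_z$, and $\bar c(B)=\bar c(B')$ for all $w$-exchangeable $B,B'$.*

**Proof.** By linear programming duality, $w$ is the sum of a vector that is constant on each component and a nonnegative combination of inner normals of facets containing all $w$-minimal linear extensions. One of these normals has $c_y<c_z$. Interchanging adjacent segments $B,B'$ changes $c\pi$ by $\pm|B||B'|(\bar c(B)-\bar c(B'))$. For exchangeable sets this change must vanish. Both properties are independent of the inequality chosen for the facet. □

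Let $I_1,\dots,I_m$ be ideals of a poset $C$, all different from $C$. The poset $C[I_1,\dots,I_m]$ arises by adding elements $a_t,b_t$ for $1\le t\le m$, with the relations
$$v<b_t\quad(v\in I_t),\qquad b_t<a_t,\qquad v<a_t\quad(v\in C).$$
A linear extension has *type $t$* if it lists $I_t$, $b_t$, $C\setminus I_t$, $a_t$ in this order, followed by the consecutive pairs $b_s,a_s$ with $s\ne t$ in any order. Put
$$h_t(x)=\frac{x_{a_t}-x_{b_t}-1}{|C\setminus I_t|}.$$

**Lemma 2.2.** *Let $P=C[I_1,\dots,I_m]$.*

(a) *Minimizing $\sum_t x_{a_t}$ over $Perm(P)$ and then maximizing $\sum_t h_t(x)$ gives a face whose vertices are the linear extensions that have a type. The function $h_t$ equals 1 on type $t$ and 0 on the other types.*

(b) *Every $w\in\mathbb R^C$ extends to some $\hat w\in\mathbb R^P$ such that, for every $t$, all linear extensions minimizing $\sum_{v\in C}w_v\pi(v)$ within type $t$ are $\hat w$-minimal.*

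**Proof.** (a) Suppose that $\pi$ lists the elements $a_t$ in the order $a_{t_1},\dots,a_{t_m}$. Only the elements $a_{t_l},b_{t_l}$ with $l>j$ can follow $a_{t_j}$, so $\pi(a_{t_j})\ge n-2(m-j)$. Equality holds for all $j$ exactly when $\pi$ ends with
$$a_{t_1},b_{t_2},a_{t_2},\dots,b_{t_m},a_{t_m}.$$
In that case $h_s(\pi)=0$ for $s\neq t_1$. Only elements of $C\setminus I_{t_1}$ can then lie between $b_{t_1}$ and $a_{t_1}$. Hence $h_{t_1}(\pi)\le1$, with equality exactly for type $t_1$.

(b) By (a), some affine function $\ell$ of the new coordinates is nonnegative on $Perm(P)$ and vanishes precisely on this face. Let $\varphi(t)$ be the minimum within type $t$. For large $H$, the function
$$\sum_{v\in C}w_vx_v-\sum_t\varphi(t)h_t(x)+H\ell(x)$$
is nonnegative at every vertex and vanishes at the minimizers of every type. Take its linear part as $\hat w$. □

The face in (a) is a Cayley polytope, and (b) is the usual passage between a Cayley polytope and a Minkowski sum. Qu and Lee [8] use that passage to study facet normals of a different polytope associated with a poset.

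A *star* consists of a *top* element above a possibly empty antichain of *leaves*. The next lemma is a special case of Sidney's decomposition rule [11]. We include a proof because we need the optimal value as well.

**Lemma 2.3.** *Consider a parallel composition of stars in which $w_v\le\bar w(B)$ for every leaf $v$ of every star $B$. List the stars one after another by nonincreasing mean, and the leaves of each by nonincreasing weight. Every such list is $w$-minimal. Its value is*
$$\sum_B\iota(B)+\sum_{\{B,B'\}}|B||B'|\min\{\bar w(B),\bar w(B')\},\tag{1}$$
*where $\iota(B)$ is the optimal value for $B$ alone and the second sum is over pairs of distinct stars.*

**Proof.** Apart from a constant, $w\pi$ is the sum of $w_v$ over all pairs $(u,v)$ with $\pi(u)<\pi(v)$. Sorting the leaves minimizes the contribution of pairs within a star.

Let $B,B'$ be stars with means $\mu\ge\mu'$, and let $q$ be the top of $B$. For $v\in B$, let $p(v)$ count the elements of $B'$ that precede $v$. Then
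$$\sum_{v\in B}(w_v-\mu)p(v)=\sum_{v\in B}(\mu-w_v)\bigl(p(q)-p(v)\bigr)\ge0 .$$
The same holds with the stars interchanged. With $X=\sum_{v\in B}p(v)$, the pairs between $B$ and $B'$ thus contribute at least
$$\mu X+\mu'(|B||B'|-X)\ge\mu'|B||B'|.$$
Equality holds if all of $B$ precedes $B'$. □

Now let $C$ be a parallel composition of at least two stars. A *block* is a subset of a star that contains its top. A *round* is a choice of one block from each star. In particular, every one-element star occurs in every round. Given a list of rounds, $w\in\mathbb R^C$ is *admissible* if $w_v\le\bar w(B)$ for every leaf $v$ of every block $B$ that occurs.

**Corollary 2.4.** *For any $m\ge1$ rounds there is a poset $P\supset C$ with $|C|+2m$ elements and height at most three, having $C$ within one component, with the following property. For every admissible $w$ and all $y,z\in C$ with $w_y<w_z$, there is a facet all of whose inducing inequalities $cx\ge\gamma$ satisfy $c_y<c_z$ and*
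$$\bar c(B)=\bar c(B')\quad\text{whenever $B,B'$ occur in a common round and }\bar w(B)=\bar w(B').$$

**Proof.** Let $I_t$ be the set of leaves omitted in round $t$, and take $P=C[I_1,\dots,I_m]$. Its chains have at most three elements. Since the incomparability graph of $C$ is connected, $C$ lies in one component. The poset $C\setminus I_t$ is the parallel composition of the blocks of round $t$. By Lemmas 2.2(b) and 2.3, any two of these with equal mean are $\hat w$-exchangeable. Apply Lemma 2.1. □

## 3. The number of facets

We first use $o(n)$ elements to create almost $n^2$ block means that are forced to lie in arithmetic progression. Each remaining element can then be tied to any one of them.

For large $n$, put
$$k=\lfloor\log(n/\log^2n)\rfloor,\qquad G=\lfloor n/\log^2n\rfloor,\qquad K=G2^{k-1}=\Theta(n^2/\log^4n).$$
A *binary star* has a top $q$ and leaves $u_{i,\varepsilon}$ for $0\le i\le k$ and $\varepsilon\in\{0,1\}$. Rounds are indexed by $T=(T_0,\dots,T_k)\in\{0,1\}^{k+1}$. From each binary star, round $T$ takes the block $\{q,u_{0,T_0},\dots,u_{k,T_k}\}$, which has $k+2$ elements.

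Let $d_0=1$ and $d_i=2^{i-1}$ for $i\ge1$. Then $d(T)=\sum_i d_iT_i$ takes all the values $0,\dots,2^k$. Let $C$ consist of the following weighted stars.

* There are $G$ binary stars, numbered $g=0,\dots,G-1$. In star $g$, the leaf $u_{i,\varepsilon}$ has weight $(k+2)d_i(\varepsilon-1)$ and the top has weight $(k+2)(g2^{k-1}+2^k)$.
* There is a set $Y$ of one-element stars $y_j$, with $y_j$ of weight $j$. It contains one element for each integer $j=g2^{k-1}+p$ with $0\le g<G$ and $p\in\{0,1,2,4,\dots,2^k\}$.
* There is a set $Z$ of further one-element stars, with arbitrary weights in $\{0,\dots,K-1\}$.

The block $B_g(T)$ of star $g$ in round $T$ has mean
$$\bar w(B_g(T))=g2^{k-1}+d(T)\ge0.$$
All leaves have nonpositive weight, so $w$ is admissible. Also, $|C\setminus Z|=O(n/\log n)$.

**Lemma 3.1.** *Suppose that $c_v=\bar c(B_g(T))$ whenever $v\in Y\cup Z$ and $w_v=\bar w(B_g(T))$. Then*
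$$c_z-c_{y_0}=(c_{y_1}-c_{y_0})\,w_z\qquad(z\in Z).\tag{2}$$

**Proof.** Write $\bar c(B_g(T))=\nu_g+\sum_i\delta_{g,i}T_i$. For $i\ge1$, the vectors $T$ with supports $\{i\}$ and $\{0,\dots,i-1\}$ both have $d(T)=2^{i-1}$. Their blocks are tied to the same element of $Y$, so $\delta_{g,i}=\delta_{g,0}+\dots+\delta_{g,i-1}$. With $\delta_g=\delta_{g,0}$, this gives
$$\bar c(B_g(T))=\nu_g+\delta_gd(T).$$
For $g<G-1$, the elements of $Y$ with weights $(g+1)2^{k-1}$ and $(g+2)2^{k-1}$ yield
$$\nu_g+2^{k-1}\delta_g=\nu_{g+1},\qquad \nu_g+2^k\delta_g=\nu_{g+1}+2^{k-1}\delta_{g+1}.$$
Hence $\delta_{g+1}=\delta_g$, and $\bar c(B_g(T))=\nu_0+\delta_0\bar w(B_g(T))$ for all $g$ and $T$. Every weight in $Y\cup Z$ is the mean of some $B_g(T)$, so $c_v=\nu_0+\delta_0w_v$ on $Y\cup Z$. □

**Theorem 3.2.** *For all large $n$, some $n$-element poset $P$ of height three satisfies*
$$\Phi(P)\ge n^{2n}(\log n)^{-O(n)}.$$

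**Proof.** Apply Corollary 2.4 to the $2^{k+1}$ rounds, choosing $|Z|=n-O(n/\log n)$ so that $|P|=n$. The poset does not depend on the weights. Each of the $K^{|Z|}$ weightings of $Z$ gives a facet with $c_{y_0}<c_{y_1}$ that satisfies (2).

Since $C$ lies in one component, the ratios $(c_z-c_{y_0})/(c_{y_1}-c_{y_0})$ depend only on the facet. Different weightings therefore give different facets. Finally, $K^{|Z|}=K^n2^{-O(n)}=n^{2n}(\log n)^{-O(n)}$. □

Note that the proof gives more than a count. Up to scaling and an additive constant, every vector with entries in $\{0,\dots,K-1\}$, where $K=n^{2-o(1)}$, occurs on the same $n-o(n)$ coordinates of a facet normal of one permutahedron.

Next we select a round through $k+1$ binary decisions. This requires far fewer elements $b_t$, but the costs of the rounds must then be balanced by other means.

**Theorem 3.3.** *Let $n$ be large.*

(a) *Some $n$-element poset with $\Phi\ge n^{2n}(\log n)^{-O(n)}$ becomes series-parallel after the deletion of at most $2\log n$ elements.*

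(b) *For every integer $\omega$ with $8\log n\le\omega\le n$, some $n$-element poset of width at most $\omega$ has $\Phi\ge(n\omega)^n(\log n)^{-O(n)}$.*

**Proof.** We proceed in four steps.

(i) *The poset.* For each $R\in\{0,1\}^{k+1}$, add to $C$ a binary star and a one-element star $y'_R$. Call the result $C'$, and extend the rounds to it by the same rule as before. Let $U_{i,\varepsilon}$ consist of the leaves $u_{i,\varepsilon}$ of all binary stars of $C'$. These sets are disjoint ideals of equal size. Define
$$P_{-1}=C',\qquad P_i=P_{i-1}[U_{i,0},U_{i,1}]\quad(0\le i\le k).$$
There are $O(n/\log n)$ elements outside $Z$. Choose $|Z|$ so that $|P_k|=n$.

Say that a linear extension of $P_k$ has *type $T$* if it consists of three consecutive parts:

1. for $i=k,\dots,0$, the set $U_{i,1-T_i}$ followed by its associated element $b$;
2. the elements of the blocks of round $T$;
3. for $i=0,\dots,k$, the other three elements added in step $i$, in the order prescribed in Section 2.

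These linear extensions are the vertices of a face. To see this, apply Lemma 2.2(a) to step $k$. It leaves an arbitrary linear extension of $P_{k-1}\setminus U_{k,1-T_k}$ in the middle. This poset is built from $C'\setminus U_{k,1-T_k}$ by steps $0,\dots,k-1$. Neither its size nor the positions it occupies depend on $T_k$. Thus the two functions of Lemma 2.2(a) for its last step, and their optimal values, are the same for both values of $T_k$. We may therefore continue inductively.

The resulting face is defined by a function of the coordinates outside $C'$. On its vertices, each $T_i$ is an affine function of those coordinates.

(ii) *Balancing.* Fix a weighting of $Z$. We choose admissible weights on $C'\setminus C$ such that the minimum $\varphi(T)$ of $\sum_{v\in C'}w_v\pi(v)$ within type $T$ is affine in $T$.

Let $\varphi_0(T)$ be the value (1) for the blocks of round $T$ that lie in $C$, and put
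$$\theta_R=\frac{\varphi_0(R)-\min\varphi_0+1}{k+2}>0.$$
Treat the vectors $R$ in a fixed order. In star $R$, give $u_{i,\varepsilon}$ the weight
$$H_{R,i}+(k+2)\theta_R|\varepsilon-R_i|,$$
where $H_{R,0}$ exceeds all weights assigned earlier and $H_{R,i+1}>H_{R,i}+(k+2)\theta_R$. Its block $B_R(T)$ then has mean $M_R+\theta_R\|T-R\|_1$ for some $M_R$. Choose the weight of the top so large that $M_R$ exceeds all these leaf weights. Give $y'_R$ the weight $M_R+\theta_R$. The weights are admissible.

The optimal contribution of $U_{i,1-T_i}$ to $\varphi(T)$ depends only on $T_i$, and hence is affine. The middle part contributes (1), plus a fixed offset times the total weight of the round. That total weight is affine as well. The terms of (1) not included in $\varphi_0(T)$ are of three kinds.

* The term $\iota(B_R(T))$ is affine, since the leaves are always sorted by decreasing $i$.
* Consider a pair consisting of $B_R(T)$ or $\{y'_R\}$ and a block from $C$ or from an earlier vector $R'$. The earlier block always has the smaller mean, so the term is affine.
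* The pair $B_R(T),\{y'_R\}$ contributes $(k+2)(M_R+\theta_R)$ if $T\ne R$, and $(k+2)M_R$ if $T=R$.

Consequently, $\varphi(T)$ differs from an affine function by $\varphi_0(T)-(k+2)\theta_T$, which is constant.

By (i), $\varphi(T)$ is now an affine function of the coordinates outside $C'$. Subtracting it as in the proof of Lemma 2.2(b), we obtain an extension $\hat w$ for which the minimizers of all types are $\hat w$-minimal.

(iii) *Proof of* (a). By Lemma 2.3, $\{v\}$ and $B_g(T)$ are $\hat w$-exchangeable whenever $v\in Y\cup Z$ and their means agree. The set $C'$ lies in one component of $P_k$. Lemmas 2.1 and 3.1 thus give $K^{|Z|}$ distinct facets, as in Theorem 3.2. Deleting the $2(k+1)\le2\log n$ elements $b$ leaves the series composition of $C'$ with $k+1$ two-element antichains. This poset is series-parallel.

(iv) *Proof of* (b). Order the binary stars by decreasing mean of their blocks in round $T$. This order depends neither on $T$ nor on the weighting of $Z$. Add relations to $P_k$ as follows.

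* Make each $U_{i,\varepsilon}$, and also the set of tops of binary stars, a chain in this order.
* Make $Y\cup\{y'_R\}_R$ a chain in order of decreasing weight. This order is also independent of the weighting of $Z$.
* Divide $Z$ into at most $\lfloor\omega/2\rfloor$ chains, each with at most $4n/\omega$ elements.

Let $P^*$ be the transitive closure. Consider only weightings of $Z$ that strictly decrease along its chains. Since $\binom Kp\ge(K/p)^p$ for $1\le p\le K$, there are at least $(K\omega/(4n))^{|Z|}$ of them.

For such a weighting, take a linear extension of $P_k$ of type $T$ that lists each $U_{i,1-T_i}$ in chain order and arranges its middle part as in Lemma 2.3. Weights are nonincreasing along $U_{i,1-T_i}$, so this extension is $\hat w$-minimal. It respects all added relations, however ties between block means are broken. Hence $P^*$ is a poset, and the pairs in (iii) remain $\hat w$-exchangeable in $P^*$.

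In particular, each element of $Y\cup Z$ is incomparable with the top of some star $g$. The tops of stars $g$ and $g+1$ are incomparable with a common element of $Y$. Thus $Y\cup Z$ lies in one component of $P^*$, and Lemmas 2.1 and 3.1 give
$$\Phi(P^*)\ge\left(\frac{K\omega}{4n}\right)^{|Z|}=(n\omega)^n(\log n)^{-O(n)}.$$
Counting the pairs $b<a$ as chains, $P^*\setminus Z$ is covered by $4(k+1)+2\le4\log n\le\omega/2$ chains. Therefore $P^*$ has width at most $\omega$. □

## 4. The size of the coefficients

The lower bound on $\Gamma$ is a product of two factors. Ill-conditioned matrices supply about $n^{n/2}$. Equating means of blocks with consecutive sizes supplies about $n^n$, through divisibility.

We use the following theorem of Alon and Vũ [1]: for every $N$, there is an invertible $N\times N$ matrix with entries $\pm1$ whose inverse has an entry of absolute value at least $N^{N/2}2^{-O(N)}$. We need a version for sets of equal size. Write $\chi^S$ for the incidence vector of $S$.

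**Lemma 4.1.** *Let $M$ be large and $r=\lfloor M/2\rfloor$. There are $r$-subsets $S_0,\dots,S_M$ of $\{1,\dots,M\}$ such that $\chi^{S_1},\dots,\chi^{S_M}$ is a basis of $\mathbb R^M$ and*
$$\chi^{S_0}=\sum_{j=1}^M\lambda_j\chi^{S_j},\qquad\sum_{j=1}^M\lambda_j=1,\qquad|\lambda_1|\ge M^{M/2}2^{-O(M)}.$$

**Proof.** Put $D=\lceil M^{2/3}\rceil$ and $N=M-2D$, and let $A$ be an Alon–Vũ matrix of order $N$. Multiply its columns by independent random signs. By Hoeffding's inequality, some row sum exceeds $D$ in absolute value with probability at most $2Ne^{-D^2/(2N)}<1$. We may therefore assume that none does.

For an $r$-set $S$, define $\sigma(S)\in\{\pm1\}^N$ by $\sigma(S)_i=1$ if and only if $i\in S$. Let $\mathcal S$ be the family of $r$-sets for which $\sigma(S)$ or $-\sigma(S)$ is a row of $A$. Every row and its negative occur. In each case the required number of elements among the last $2D$ lies between $(D-1)/2$ and $3D/2$, and they can be chosen freely.

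If $\eta\in\mathbb R^M$ has a constant value $\beta$ on the last $2D$ coordinates, then every $r$-set $S$ satisfies
$$\eta(S)=\theta+\sigma(S)\xi,\qquad\text{where }\xi_i=\frac{\eta_i-\beta}2,\quad\theta=r\beta+\sum_{i=1}^N\xi_i.\tag{3}$$
Suppose that $\eta(S)=0$ for all $S\in\mathcal S$. Exchanging elements shows that $\eta$ is constant on the last $2D$ coordinates. Then (3) gives $\theta=0$ and $A\xi=0$, whence $\eta=0$. So $\mathcal S$ contains sets $S_1,\dots,S_M$ whose incidence vectors form a basis.

Now let $\xi$ be a column of $A^{-1}$ containing a large entry $\xi_i$. Choose $\beta$ and $\eta$ so that (3) holds with $\theta=0$. Then $|\eta(S_j)|\le1$ for $1\le j\le M$. Two $r$-sets that differ by exchanging $i$ with $M$ have $\eta$-values differing by $2|\xi_i|$. One of them, which we call $S_0$, has $|\eta(S_0)|\ge|\xi_i|$.

The coefficients of $\chi^{S_0}$ in the basis thus satisfy $\sum_j|\lambda_j|\ge|\xi_i|$. After renumbering,
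$$|\lambda_1|\ge|\xi_i|/M\ge M^{M/2}2^{-O(M)}.$$
Summing coordinates gives $\sum_j\lambda_j=1$. □

**Theorem 4.2.** *For all large $n$, some $n$-element poset $P$ of height three satisfies*
$$\Gamma(P)\ge(n/\log n)^{3n/2}\,2^{-O(n)}.$$

**Proof.** Put $G=2\lceil\log n\rceil$ and $M=\lfloor n/(G+4)\rfloor-2$. Take the sets of Lemma 4.1, and let $s=r+1$.

Let $C$ consist of one-element stars $y,z$ and stars numbered $g=1,\dots,G$. The leaves of star $g$ are a copy of $\{1,\dots,M\}$ and a spare leaf $f_g$. For $0\le j\le M$, let $B_{g,j}$ consist of the top and the copy of $S_j$, and put $B_{g,j}^+=B_{g,j}\cup\{f_g\}$. These blocks have sizes $s$ and $s+1$. Every $c\in\mathbb R^C$ satisfies
$$\bar c(B_{g,0})=\sum_{j=1}^M\lambda_j\bar c(B_{g,j}).\tag{4}$$
Put $L=G(M-2)$, and enumerate the blocks with $j\ge3$ as $E_0,\dots,E_{L-1}$ by setting $E_{(j-3)G+g-1}=B_{g,j}$. For an element $v\in\{y,z\}$ to be chosen below, consider the equations
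$$\bar c(B_{g,2})=c_y,\qquad \bar c(B_{g,2}^+)=c_y\qquad(1\le g\le G),\tag{5}$$
$$\bar c(E_0)=c_z,\qquad\bar c(E_{l+1})=\bar c(E_l^+)\qquad(0\le l<L-1),\tag{6}$$
$$\bar c(B_{1,1})=c_v,\qquad\bar c(B_{g+1,1})=\bar c(B_{g,0})\qquad(1\le g<G).\tag{7}$$

We first distribute them over rounds so that the two blocks of each equation occur together. Two rounds suffice for (5). The first equation of (6) takes one round. Group its other equations by $\lfloor l/G\rfloor$ and the parity of $l$. Since $G$ is even, each of these $2(M-2)$ groups uses every star at most once. Three rounds suffice for (7): one for its first equation and one for each parity of $g$. A star not otherwise used in a round contributes its top alone.

There are $2M+2$ rounds in all, so the poset of Corollary 2.4 has $(G+4)(M+2)-2\le n$ elements. Add one-element stars of weight zero to $C$ to reach exactly $n$.

Next we solve (5)–(7), subject to $c_y=0$ and $c_z=\delta$. Equations (5) say that $\bar c(B_{g,2})=0$ and $c_{f_g}=0$. Equations (6) then say that
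$$\bar c(E_l)=\delta\rho^l,\qquad\text{where }\rho=\frac s{s+1}.\tag{8}$$
Let $\tau_1=0$ if $v=y$ and $\tau_1=1$ if $v=z$, and define
$$\tau_{g+1}=\lambda_1\tau_g+\sum_{j=3}^M\lambda_j\rho^{(j-3)G+g-1}\qquad(1\le g\le G).$$
By (4), equations (7) say that $\bar c(B_{g,1})=\delta\tau_g$ for all $g$. They imply $\bar c(B_{G,0})=\delta\tau_{G+1}$. The two choices of $v$ give values of $\tau_{G+1}$ that differ by $\lambda_1^G$. Fix one with
$$|\tau_{G+1}|\ge\tfrac12|\lambda_1|^G.\tag{9}$$

There is an admissible solution $w$ with $w_y=0$ and $w_z=1$. Indeed, the basis property allows us to prescribe the means of $B_{g,1},\dots,B_{g,M}$ arbitrarily. Having done so, subtract a large $H$ from the weights of the $M$ ordinary leaves of each star $g$, and add $rH$ to the weight of its top. The means in (5)–(7) are unchanged and now exceed the weights of all ordinary leaves. A spare leaf has weight zero and occurs only in blocks of nonnegative mean.

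Corollary 2.4 yields a facet all of whose inner normals satisfy (5)–(7) and $c_y<c_z$. Let $c$ be an integral one, and obtain $c'$ by subtracting $c_y$ from every coordinate. Then $c'$ satisfies the same equations, and $\delta=c'_z$ is a positive integer. By (8),
$$c'(E_{L-1})=\frac{\delta s^L}{(s+1)^{L-1}}$$
is an integer, so $\delta\ge(s+1)^{L-1}$. By (9), some coordinate of $c'$ on $B_{G,0}$ has absolute value at least $\delta|\lambda_1|^G/2$. Consequently,
$$\|c\|_\infty\ge\tfrac14(s+1)^{L-1}|\lambda_1|^G.$$
Here $s+1\ge M/2$ and $M=\Theta(n/\log n)$, while both $L-1$ and $GM$ are $n-O(n/\log n)$. Lemma 4.1 now gives the stated bound. □

## 5. A single additional relation

Both series-parallel bounds already fail by a wide margin after the smallest possible change to the poset. Let $n=2k\ge4$. Define $N_k$ on $u_1,\dots,u_k,v_1,\dots,v_k$ by
$$u_i<u_1\quad(i\ge2),\qquad v_1<v_j\quad(j\ge2),\qquad v_1<u_1.$$
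Let $N'_k$ be its extension of width two in which $u_k<\dots<u_1$ and $v_1<\dots<v_k$. Each poset has one component, and each becomes series-parallel when the relation $v_1<u_1$ is removed. The poset $N_2$ is the four-element configuration underlying the Z-inequalities of Queyranne and Wang [9].

**Theorem 5.1.** *We have $\Phi(N_k)\ge((k-1)!)^2=n^{(1-o(1))n}$. Moreover, $\Gamma(N_k)$ and $\Gamma(N'_k)$ are both at least*
$$\tfrac12\operatorname{lcm}(1,\dots,k-1)^2=e^{(1+o(1))n}.$$

**Proof.** Define $\alpha_i$ and $\beta_i$ by
$$\beta_1=0,\qquad\alpha_i-\beta_i=\frac1{i^2},\qquad\alpha_{i+1}-\beta_i=\frac1{i(i+1)}.$$
Then $\alpha_i-\alpha_{i+1}=1/(i^2(i+1))$, and
$$0=\beta_1<\dots<\beta_k<\alpha_k<\dots<\alpha_1=1.$$
Put $w_{u_1}=1$ and $w_{v_1}=0$. For $i\ge2$, put $w_{u_i}=\beta_{i-1}$ and $w_{v_i}=\alpha_i$. By induction, $\{u_1,\dots,u_i\}$ has mean $\alpha_i$ and $\{v_1,\dots,v_j\}$ has mean $\beta_j$.

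By exchange arguments, a $w$-minimal linear extension of $N_k$ lists both $\{u_2,\dots,u_k\}$ and $\{v_2,\dots,v_k\}$ by decreasing weight. The same holds for the antichain of elements placed between $v_1$ and $u_1$. The extension is therefore one of the lists
$$\pi_{ij}:\quad u_k,\dots,u_{i+1},\ v_1,\dots,v_j,\ u_i,\dots,u_1,\ v_{j+1},\dots,v_k\qquad(1\le i,j\le k).$$
The value of $\pi_{ij}$ exceeds that of the list $u_k,\dots,u_1,v_1,\dots,v_k$ by $ij(\alpha_i-\beta_j)$. Put $\Delta(i,j)=\alpha_i-\beta_j-1/(ij)$. Then $\Delta(j,j)=0$ and
$$\Delta(i+1,j)-\Delta(i,j)=\frac1{i(i+1)}\left(\frac1j-\frac1i\right).$$
Thus $ij(\alpha_i-\beta_j)\ge1$, with equality exactly when $i\in\{j,j+1\}$.

The $n-1$ minimizers $\pi_{11},\pi_{21},\pi_{22},\dots,\pi_{kk}$ are affinely independent, because each moves an element that has the same position in all the preceding ones. They are also linear extensions of $N'_k$. Since $w$ is not constant, it induces a facet of both permutahedra.

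For $N_k$, permuting $u_2,\dots,u_k$ and $v_2,\dots,v_k$ gives $((k-1)!)^2$ normals with the same two distinct values at $u_1$ and $v_1$. They belong to distinct facets.

Finally, an integral normal of our facet has the form $c=\delta w+\nu\mathbf 1$, where $\delta=c_{u_1}-c_{v_1}$ is a positive integer. All $\alpha_i$ are entries of $w$, so $i^2(i+1)$ divides $\delta$ for every $i<k$. Together with $\|c\|_\infty\ge\delta/2$, this proves the bound. Its asymptotic form follows from the prime number theorem. □

Posets of bounded width are not covered by Theorem 3.3(b). For them, Theorem 1.1 allows $n^n2^{O(n)}$ facets, and we do not know whether some fixed width admits $n^{(1-o(1))n}$.
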